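\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\V{\mathbb V}
\def\bx{\mathbf x}
\def\bX{\mathbf X}
\def\bz{\mathbf z}
\def\bk{\mathbf k}
\def\cT{\mathcal T}
\def\cD{\mathcal D}
\def\R{\mathfrak R}
\def\wt{\operatorname{wt}}
\def\cost{\operatorname{cost}}

\title{\textbf{Minimax Sampling Strategies for Item Nonresponse\\ under H\"older Smoothness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Debiased machine learning for item nonresponse takes the sampling design as given and relies on a product-rate condition. We ask what accuracy is possible when the design can be chosen as well. The target is the population mean of a bounded variable that is missing at random, with independent responses whose probabilities are bounded away from zero. The $d$ covariates are known for all $N$ population units. The regression function and the response propensity have H\"older smoothness $\alpha$ and $\beta$, and $s=\alpha+\beta$.

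Suppose first that the covariates are i.i.d.\ with a known density bounded above and below, that $\alpha,\beta\le1$, and that the sample size $n$ is at least a power of $N$. We find the exact minimax exponent over all designs and estimators, with or without a polynomial cap on the inclusion probabilities. Without a cap, and up to a factor $N^\varepsilon$, the error is $n^{-1/2}$ plus the error of a census. It is attained by sampling rare groups of near-duplicates. For $\alpha\le2\beta$, the term added to $n^{-1/2}$ is, up to the same factor, $n^{-2s/(2s+d)}$ under simple random sampling, $(nN)^{-s/(2s+d)}$ with inclusion probabilities at most $n/N$, and $N^{-2s/(2s+d)}$ without restriction. For rougher propensities the exponent can be strictly smaller, even for a census.

For arbitrary covariate values and all $\alpha,\beta>0$, the worst-case minimax rate is $n^{-1/2}+N^{-s/d}$. When the second term is negligible and the variance is nondegenerate, an equal-probability design asymptotically attains the Godambe--Joshi bound and yields valid confidence intervals without a product-rate condition.
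\end{abstract}

\section{Introduction}

Statistical offices increasingly hold registers that give many covariates for every unit of a population. These covariates are used twice: to select a sample, and later to treat item nonresponse. The two uses are usually studied separately. This paper studies them together.

We consider the estimation of a finite population mean when the survey variable is missing at random. Dagdoug and Haziza (2026) show that a cross-fitted augmented inverse-probability-weighted (AIPW) estimator gives valid inference under dependent sampling. As in double machine learning (Chernozhukov et al., 2018), the errors of the fitted regression function and response propensity must have a product of order $o(n^{-1/2})$. For functions of $d$ covariates with smoothness $\alpha$ and $\beta$, learners converging at the usual minimax rates meet this condition only if $\alpha\beta>d^2/4$.

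A better estimator helps only up to a point. With i.i.d.\ data, root-$n$ estimation is possible when $\alpha+\beta>d/2$ (Robins et al., 2008; Liu et al., 2017) and impossible when $\alpha+\beta<d/2$ (Robins et al., 2009). For Lipschitz functions, five covariates are already too many.

A survey, however, need not produce i.i.d.\ data. Dagdoug and Haziza allow the sampling indicators to be dependent and show that this does no harm. We show that suitable dependence removes the barrier just described, provided that the population is large enough. The bias that is hard to remove comes from covariation of the two nuisance functions over short distances. Only sampled units with nearly equal covariates reveal it. A simple random sample contains few such units, whereas a large frame contains many and shows where they are.

The paper makes three contributions. The first two assume i.i.d.\ covariates with a known density bounded above and below, $\alpha,\beta\le1$, and $n$ at least a power of the population size $N$.

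First, we determine the minimax exponent over all pairs of a design and an estimator (Theorem~\ref{thm:main}). A sample of size $n$ attains $n^{-1/2}$ plus the error of a census, up to a factor $N^\varepsilon$ in the second term. The census exponent is itself new to our knowledge. It equals the exponent of Robins et al.\ (2009) when $\alpha\le2\beta$ and can be strictly smaller otherwise.

Second, we determine the loss from familiar restrictions on the design. Simple random sampling can lose a power of $n$. So can every equal-probability design, even when the covariates are uniformly distributed.

Third, we drop all assumptions on the covariate distribution and allow any smoothness. The worst-case rate is then $n^{-1/2}+N^{-(\alpha+\beta)/d}$ (Theorem~\ref{thm:frame}). When the first term dominates and the variance is nondegenerate, we obtain the Godambe--Joshi variance, a central limit theorem and a consistent variance estimator (Theorem~\ref{thm:clt}).

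The choice of an optimal strategy is a classical subject under full response (Godambe and Joshi, 1965; Bickel and Lehmann, 1981). Cytrynbaum (2026) studies minimax covariate balance in randomized experiments, where the assignment probabilities are known and the issue is variance. The idea that a large reservoir gives close matches goes back to matched sampling (Rubin, 1973; Abadie and Imbens, 2006) and appears in the substitution of nonrespondents (Rubin and Zanutto, 2002).

The closest rate results concern i.i.d.\ samples. Robins et al.\ (2017) attain the lower bound of Robins et al.\ (2009) if the covariate density among respondents is smooth enough. This can fail when the propensity is rough, even if the population density is known. Aronow and Lopatto (2026) and Hou and Li (2026) study rough covariate densities for other targets. Our first construction builds on the truncated higher-order expansions of Robins et al.\ (2008, 2017). Our lower bounds combine their mixture method with moment matching, as in Lepski et al.\ (1999).

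Section~\ref{sec:setup} describes the framework. Section~\ref{sec:customary} gives the limits of customary designs. Section~\ref{sec:known} contains the main theorem, and Section~\ref{sec:unknown} treats arbitrary frames and inference. Section~\ref{sec:final} discusses limitations. Proofs are in the appendices.

\section{Theoretical setup}\label{sec:setup}

\subsection{Population and observed data}

Unit $k$ of $U=\{1,\dots,N\}$ has covariates $\bx_k\in[0,1]^d$, an outcome $y_k$ and a response indicator $r_k$. The frame $\bX=(\bx_k)_{k\in U}$ is known before sampling. We select $S\subset U$ and observe $(r_k,r_ky_k)$ for $k\in S$. The target is
\[
\mu=\frac1N\sum_{k\in U}y_k .
\]
The inclusion probabilities are $\pi_k=\P(k\in S\mid\bX)$. A \emph{census} takes $S=U$ and is still subject to nonresponse.

\subsection{Probabilistic assumptions}

Fix $\alpha,\beta>0$, $L\ge1$ and $0<\delta\le1/2$. Let $\mathcal H^\alpha$ consist of the functions on $[0,1]^d$ whose partial derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $L$, those of the highest order being H\"older with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. The following assumptions hold throughout.

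\begin{itemize}
\item[\textbf{(A1)}] The sample is a function of $\bX$ and of auxiliary random numbers that are independent of the population.
\item[\textbf{(A2)}] Given $\bX$, all the $y_k$ and $r_k$ are independent, with laws depending only on $\bx_k$. Moreover, $|y_k|\le1$, $\E[y_k\mid\bX]=m(\bx_k)$ and $\P(r_k=1\mid\bX)=p(\bx_k)\ge\delta$.
\item[\textbf{(A3)}] $m\in\mathcal H^\alpha$ and $p\in\mathcal H^\beta$.
\end{itemize}

We consider three models for the frame.

\begin{itemize}
\item[\textbf{(F1)}] The $\bx_k$ are i.i.d.\ with a fixed, known density $f$ that is bounded above and away from zero on $[0,1]^d$.
\item[\textbf{(F2)}] The $\bx_k$ are i.i.d.\ with an unknown density $f$ satisfying $1/2\le f\le2$.
\item[\textbf{(F3)}] The $\bx_k$ are arbitrary fixed points.
\end{itemize}

\subsection{Minimax framework}

An estimator may use the frame, the auxiliary random numbers and the observed data. For a class $\cD$ of designs, put
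\[
\R(\cD)=\inf_{\text{design in }\cD}\ \inf_{\widehat\mu}\ \sup\ \{\E(\widehat\mu-\mu)^2\}^{1/2}.
\]
The supremum is over the laws satisfying (A2) and (A3). It is also over $f$ under (F2), and over $\bX$ under (F3).

Let $\cD_n$ be the class of all designs with $|S|\le n$. For $0<\lambda\le1$, let $\cD_{n,\lambda}$ be the subclass with $\pi_k\le N^{\lambda-1}$ for every $k$. Thus $\cD_{n,1}=\cD_n$. If $n=N^\lambda$, the cap is $\pi_k\le n/N$, which every equal-probability design in $\cD_n$ satisfies. The census risk is $\R(\cD_N)$.

Positive constants $c$ and $C$ may depend on $d,\alpha,\beta,L,\delta$, the bounds on $f$ and the fixed parameters of a statement. They do not depend on $n$ or $N$.

\section{Challenges with customary sampling designs}\label{sec:customary}

Put $s=\alpha+\beta$, $s_i=\alpha+i\beta$ and $\theta=\max(0,1-\beta/\alpha)$. The rates under (F1) are governed by
\begin{equation}\label{eq:rho}
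\rho(\lambda)=\min_{i=1,2,\dots}\ \min\left\{\frac{(\lambda+i)s_i}{2s_i+id},\ \frac{(\lambda+i+1)s_i}{2s_i+(i+\theta)d}\right\}.
\end{equation}
Both terms tend to infinity with $i$, so the minimum is attained.

Call a design in $\cD_n$ \emph{diffuse} if $\P(A\subset S\mid\bX)\le(C_0n/N)^{|A|}$ for all $A\subset U$, where $C_0\ge1$ is fixed. Simple random sampling and proportional stratified sampling are diffuse. So is any design in $\cD_n$ with negatively associated indicators and $\pi_k\le C_0n/N$.

\begin{proposition}\label{prop:diffuse}
Assume (F1) and $\alpha,\beta\le1$. For every $\varepsilon>0$, all large $n$ and all $N\ge n$,
\[
c\{n^{-1/2}+n^{-\rho(1)}\}\le\R(\text{diffuse designs})\le C\{n^{-1/2}+n^{-\rho(1)+\varepsilon}\}.
\]
The upper bound is attained under simple random sampling.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The population size does not appear in these bounds. Since $\rho(1)\le2s/(2s+d)$, no estimator is uniformly root-$n$ consistent under a diffuse design when $s<d/2$.

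\section{Optimal strategies with a known covariate density}\label{sec:known}

\subsection{The minimax exponent}

\begin{theorem}\label{thm:main}
Assume (F1) and $\alpha,\beta\le1$. Fix $0<\nu\le\lambda\le1$ and $\varepsilon>0$. For all large $N$ and all $n$ with $N^\nu\le n\le N^\lambda$,
\[
c\{n^{-1/2}+N^{-\rho(\lambda)}\}\le\R(\cD_{n,\lambda})\le C\{n^{-1/2}+N^{-\rho(\lambda)+\varepsilon}\}.
\]
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:census}
Assume (F1) and $\alpha,\beta\le1$.
\begin{itemize}
\item[(i)] For fixed $\nu,\varepsilon>0$, all large $N$ and $N^\nu\le n\le N$,
\[
\R(\cD_n)\le C\{n^{-1/2}+N^\varepsilon\,\R(\cD_N)\}.
\]
\item[(ii)] If $\alpha\le2\beta$, then $\rho(\lambda)=(1+\lambda)s/(2s+d)$.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Root-$n$ estimation is therefore possible however small $\alpha$ and $\beta$ are, once $N$ is a large enough power of $n$. Table~\ref{tab:rates} gives an example.

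\begin{table}[ht]
\centering
\caption{Minimax rates for $\alpha=\beta=1$ and $d=10$, up to factors $N^\varepsilon$. The last row comes from Theorem~\ref{thm:frame}.}\label{tab:rates}
\begin{tabular}{llll}
\toprule
Density & Designs & Rate & Root-$n$ boundary\\
\midrule
known & diffuse & $n^{-2/7}$ & never reached\\
known & $\pi_k\le n/N$ & $n^{-1/2}+(nN)^{-1/7}$ & $N=n^{5/2}$\\
known & all & $n^{-1/2}+N^{-2/7}$ & $N=n^{7/4}$\\
unknown & all & $n^{-1/2}+N^{-1/5}$ & $N=n^{5/2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Each term of \eqref{eq:rho} corresponds to a configuration of units that the sample must contain. The first is a tight group of $i+1$ units. The second is such a group together with one more unit at an intermediate distance. The classical exponent $2s/(2s+d)$ accounts for pairs only. For $\alpha=1$, $\beta=1/4$ and $d=10$ it equals $1/5$, whereas $\rho(1)=3/16$. Taking $n=N$ shows that the classical rate is then unattainable from i.i.d.\ data, even with uniform covariates.
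\end{remark}

\subsection{Construction of the strategy}\label{sec:construction}

Write $\rho=\rho(\lambda)$ and $\langle\phi\rangle=\int\phi f$. Since $\E(\mu-\langle m\rangle)^2\le1/N$, it suffices to estimate $\langle m\rangle$.

\paragraph{A pilot fit.}
Let $U'$ consist of the first $N'=\lfloor N/2\rfloor$ labels. From the other units, draw a simple random sample of size $\lfloor n/2\rfloor$. Partition $[0,1]^d$ into congruent dyadic cubes whose number is of order $\sqrt n$. Let $\widetilde p$ be the observed response rate in each cube, truncated to $[\delta,1]$ and set to one in empty cubes. Put $u=1-p/\widetilde p$. By the Chernoff and Hoeffding inequalities, the event
\[
\mathcal E=\{\|u\|_\infty\le CN^{-\beta_0}\},\qquad \beta_0=\nu\min\{1/8,\ \beta/(2d)\},
\]
has probability at least $1-C/N$.

\paragraph{Patterns.}
Fix a small $\gamma>0$. \emph{Level} $l\ge0$ is the partition into $N_l$ congruent dyadic cubes, where $N_l$ is the smallest power of $2^d$ that is at least $N^{1+l\gamma}$. Let $P_l$ be conditional expectation under $f$ given this partition. Its kernel $K_l(\bx,\bx')$ equals $1/\int_Qf$ if both points lie in the same level-$l$ cube $Q$, and zero otherwise.

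A \emph{pattern} $\cT$ is a tree on vertices $0,\dots,j$, rooted at $0$, with a level $l(e)$ attached to each edge $e$. Define
\begin{gather*}
W_\cT(\bx_0,\dots,\bx_j)=\prod_{e=\{i,i'\}}K_{l(e)}(\bx_i,\bx_{i'}),\qquad
\cost(\cT)=\gamma\sum_el(e),\\
u_\cT(\bx_0)=\int W_\cT(\bx_0,\dots,\bx_j)\prod_{i=1}^ju(\bx_i)f(\bx_i)\,d\bx_i .
\end{gather*}
We call $u_\cT$ a \emph{monomial}; the one-vertex tree gives $u_\cT=1$. The expected number of tuples of frame units with $W_\cT>0$ is of order $N^{1-\cost(\cT)}$. The cost thus measures how rare the pattern is.

The main step is to approximate the weight $1/(1-u)$, as tested against $m$, without using patterns that are too rare.

\begin{proposition}\label{prop:expansion}
Assume (F1) and $\alpha,\beta\le1$. There are finitely many patterns and integers $c_\cT$, depending only on $d,\alpha,\beta,\nu,\lambda,\gamma$, such that on $\mathcal E$
\[
\Big|\sum_\cT c_\cT\langle u_\cT(1-u)m\rangle-\langle m\rangle\Big|\le CN^{-\rho}.
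\]
Each of these patterns has cost zero or cost at most $\lambda-2\rho+(1+\rho d/\beta)\gamma$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:expansion}.
\end{proof}

\paragraph{Selection and point estimation.}
Mark each level-$0$ cube independently with probability $\bar\pi=N^{\lambda-1}$. For a pattern $\cT$ and a tuple $\bk=(k_0,\dots,k_j)$ of distinct units of $U'$, put
\[
w_\bk=\frac{\mathbf 1\{\text{the cube of }\bx_{k_0}\text{ is marked}\}\,W_\cT(\bx_{k_0},\dots,\bx_{k_j})}{\bar\pi\,N'(N'-1)\cdots(N'-j)},\qquad
Z_\bk=\frac{r_{k_0}y_{k_0}}{\widetilde p(\bx_{k_0})}\prod_{i=1}^j\Big\{1-\frac{r_{k_i}}{\widetilde p(\bx_{k_i})}\Big\}.
\]
Draw $n'$ tuples with replacement, with probabilities proportional to $w_\bk$, and include their units in the sample. Let $\widehat T_\cT$ be $\sum_\bk w_\bk$ times the average of $Z_\bk$ over the draws, or zero if all weights vanish. Do this for each pattern in Proposition~\ref{prop:expansion}, and set
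\[
\widehat\mu=\sum_\cT c_\cT\widehat T_\cT .
\]
Take $n'=\lfloor cn\rfloor$ with $c$ small enough that $|S|\le n$. The selection uses no responses, so (A1) holds. Every drawn tuple lies in one marked cube, and pilot units have $\pi_k\le n/N$. Hence the design belongs to $\cD_{n,\lambda}$.

\section{Estimation and inference on arbitrary frames}\label{sec:unknown}

The preceding strategy uses the known density to weight rare configurations. We now give a strategy that needs no covariate distribution. In this section $\alpha,\beta>0$ are arbitrary.

\subsection{The sampling design}

Order the units along a Hilbert curve. The \emph{blocks of height} $\ell$ are the consecutive runs of $2^\ell$ units, the last run possibly being shorter. Choose an integer $G\ge1$, put $n_0=N/G$, and choose a base size $b=2^{\ell_0}\le n_0^{3/4}$. Let $\bar\ell$ be the largest integer with $2^{\bar\ell}\le n_0^{3/4}$. Put $G_{\ell_0}=G$, and $G_\ell=G\lceil2^{\ell/2}\rceil$ for $\ell_0<\ell\le\bar\ell$.

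At each height $\ell_0\le\ell\le\bar\ell$, form strata of $G_\ell$ consecutive blocks, completing the last stratum with empty blocks. Select one block uniformly from each stratum, independently across strata and heights. Let $S_\ell$ be the set of units selected at height $\ell$, and let $S=\bigcup_\ell S_\ell$. All units have the same inclusion probability, and
\begin{equation}\label{eq:size}
|S|\le\sum_\ell(N/G_\ell+2^\ell)\le n_0(1+3b^{-1/2}+2n_0^{-1/4}).
\end{equation}
The larger blocks serve to correct the bias of the smaller ones, as in multilevel Monte Carlo (Giles, 2008).

\subsection{Point estimation}

Let $\bz_k\in\mathbb R^D$ be known feature vectors of fixed dimension that include the monomials in $\bx_k$ of degree less than $\max(\alpha,\beta)$. A \emph{donor set} for $k$ is a set $F$ of $D$ other units with coefficients $c_j\in[-1,1]$ such that $\bz_k=\sum_{j\in F}c_j\bz_j$. By Lemma~\ref{lem:peel}, every block can be partitioned into a sequence of sets of at most $D$ units, each of which is a donor set for all units in later sets. Fix such a partition for every block.

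We build a list of donor sets for each unit $k$. For $\ell=\ell_0,\dots,\bar\ell$ in turn, go through the sets that precede $k$ in its block of height $\ell$, and append each one that is disjoint from those already listed. Let $t_k$ be the length of the list after height $\ell_0$, and put $J_k=\max(1,\lfloor t_k^{2/3}\rfloor)$. Cut the list into consecutive \emph{batches} of $2J_k$ sets. Let $i_\ell(k)$ be the number of complete batches after height $\ell$.

For a donor set $F$, define
\[
R_F=\prod_{j\in F}r_j,\qquad Y_F=R_F\sum_{j\in F}c_jy_j,\qquad A_F=\sum_{j\in F}c_j\prod_{j'\in F\setminus\{j\}}r_{j'} .
\]
In batch $i$, let $\bar Y_i$ and $\bar R_i$ be the averages over the first $J_k$ sets. Let $\bar A_i$ and $\bar R_i'$ be the averages over the other $J_k$ sets. We estimate $m(\bx_k)$ and $a(\bx_k)=1/p(\bx_k)$ by
\[
\widehat m_{k,\ell}=\sum_{i\le i_\ell(k)}\bar Y_i\prod_{i'<i}(1-\bar R_{i'}),\qquad
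\widehat a_{k,\ell}=\sum_{i\le i_\ell(k)}\bar A_i\prod_{i'<i}(1-\bar R'_{i'}).
\]
If $D=J_k=1$, the first is the value of the first responding donor. The second counts donors up to the first response. The two use disjoint units, as in the double cross-fitting of Newey and Robins (2018) and McClean et al.\ (2024).

With the AIPW pseudo-values $\widehat\eta_{k,\ell}=\widehat m_{k,\ell}+r_k\widehat a_{k,\ell}(y_k-\widehat m_{k,\ell})$, the estimator is
\begin{equation}\label{eq:ml}
\widehat\mu_b=\frac GN\sum_{k\in S_{\ell_0}}\widehat\eta_{k,\ell_0}+\sum_{\ell=\ell_0+1}^{\bar\ell}\frac{G_\ell}N\sum_{k\in S_\ell}(\widehat\eta_{k,\ell}-\widehat\eta_{k,\ell-1}).
\end{equation}
Its bias is controlled by
\[
\Gamma=\frac1N\sum_B\omega_B(m)\,\omega_B(a),\qquad
\omega_B(g)=\inf_{\mathbf v\in\mathbb R^D}\max_{k\in B}|g(\bx_k)-\mathbf v^\top\bz_k|,
\]
where the sum is over the blocks of all heights $\ell\ge0$ with $2^\ell\le N$.

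\begin{theorem}\label{thm:frame}
\leavevmode
\begin{itemize}
\item[(i)] For every fixed frame,
\[
\{\E(\widehat\mu_b-\mu)^2\}^{1/2}\le Cb\,(n_0^{-1/2}+\Gamma),\qquad \Gamma\le CN^{-\min(s/d,\,3/4)},
\]
where $C$ does not depend on the frame, $G$ or $b$.
\item[(ii)] Under (F3), $\R(\cD_n)\asymp n^{-1/2}+N^{-s/d}$ for $1\le n\le N$.
\item[(iii)] Under (F2), for every $\varepsilon>0$ and $1\le n\le N$,
\[
c(n^{-1/2}+N^{-s/d-\varepsilon})\le\R(\cD_n)\le C(n^{-1/2}+N^{-s/d}).
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:frame}.
\end{proof}

\subsection{Variance estimation and central limit theorem}

Let $\sigma_k^2=\V(y_k\mid\bX)$, and define
\[
V^*=\frac1{N^2}\sum_{k\in U}\Big\{\frac G{p(\bx_k)}-1\Big\}\sigma_k^2,\qquad
\widehat V=\frac G{N^2}\sum_{k\in S_{\ell_0}}r_k\widehat a_{k,\ell_0}(G\widehat a_{k,\ell_0}-1)(y_k-\widehat m_{k,\ell_0})^2 .
\]
The quantity $V^*$ is the bound of Godambe and Joshi (1965) for a respondent set with inclusion probabilities $p(\bx_k)/G$. Under any design with $\pi_k=1/G$, it bounds from below the mean squared error of every estimator that is unbiased over sampling and response. This includes the oracle AIPW estimator.

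\begin{theorem}\label{thm:clt}
Consider any sequence of fixed frames and laws satisfying (A2) and (A3). Suppose that $b\to\infty$, $b\le\log n_0$, $b\sqrt{n_0}\,\Gamma\to0$ and $\liminf n_0V^*>0$. Then $|S|\le\{1+o(1)\}n_0$, and
\[
\frac{\E(\widehat\mu_b-\mu)^2}{V^*}\to1,\qquad
\frac{\widehat V}{V^*}\xrightarrow{\P}1,\qquad
\frac{\widehat\mu_b-\mu}{\widehat V^{1/2}}\xrightarrow{\mathcal L}\mathcal N(0,1).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

By Theorem~\ref{thm:frame}(i), a suitable sequence $b$ exists whenever $n_0\to\infty$ and $N/n_0^{d/(2s)}\to\infty$. A condition on the size of the frame then replaces the product-rate condition.

\subsection{Use of nuisance learners}

Predictions of $m$ and $1/p$ from a fixed number of learners, fitted on independent data, can be added to $\bz_k$. We condition on those data. For $\kappa>2$, put
\[
e_\kappa(g)=\inf_{\mathbf v}\Big\{\frac1N\sum_{k\in U}|g(\bx_k)-\mathbf v^\top\bz_k|^\kappa\Big\}^{1/\kappa}.
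\]

\begin{proposition}\label{prop:learners}
If $\kappa>2$ and $\alpha,\beta<d/2$, then for every frame
\[
\Gamma\le C\min\{e_\kappa(m),N^{-\alpha/d}\}\,\min\{e_\kappa(1/p),N^{-\beta/d}\}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:learners}.
\end{proof}

For each nuisance function, the estimator benefits from the best learner or from the density of the frame, whichever gives the smaller error. No aggregation weights are estimated.

\section{Final remarks}\label{sec:final}

Under the models studied here, the part of the error that nonresponse adds to $n^{-1/2}$ is set by the size of the frame, provided that the sample contains units with similar covariates.

The results have several limits. A gain in rate requires $N$ to be much larger than $n$, and the covariates must be on the frame. Neighbors in covariate space must respond independently, which may fail if they share an interviewer. The constants are large, and we have not studied finite-sample performance.

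Theorem~\ref{thm:main} determines the exponent but leaves a factor $N^\varepsilon$ undetermined. It does not cover smoothness above one. We also give no confidence intervals for the strategy of Section~\ref{sec:known}, which reaches the root-$n$ rate on smaller frames than the strategy of Section~\ref{sec:unknown}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica}, 74, 235--267.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bickel, P. J. and Lehmann, E. L. (1981). A minimax property of the sample mean in finite populations. \emph{Ann. Statist.}, 9, 1119--1122.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21, C1--C68.

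Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Dagdoug, M. and Haziza, D. (2026). A debiased machine learning single-imputation framework for item nonresponse in surveys. arXiv:2611.01485.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 607--617.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. \emph{Ann. Math. Statist.}, 36, 1707--1722.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 221--253.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

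McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 335--421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3, 1305--1321.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. \emph{Ann. Statist.}, 45, 1951--1987.

Rubin, D. B. (1973). Matching to remove bias in observational studies. \emph{Biometrics}, 29, 159--183.

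Rubin, D. B. and Zanutto, E. (2002). Using matched substitutes to adjust for nonignorable nonresponse through multiple imputations. In \emph{Survey Nonresponse}. Wiley.
\endgroup

\appendix
\numberwithin{equation}{section}

\section{Notation}

We write $m_k,p_k,a_k$ for the values of $m,p,a$ at $\bx_k$, and $\epsilon_k=y_k-m_k$. For a random variable, $\|\cdot\|_2$ is the $L_2$ norm. Put $\bar\alpha=\alpha/d$, $\bar\beta=\beta/d$, $\rho=\rho(\lambda)$ and
\[
\tau_i=\frac{\rho}{\bar\alpha+i\bar\beta}.
\]
Definition \eqref{eq:rho} says that, for all $i\ge1$,
\begin{equation}\label{eq:tau}
i(\tau_i-1)\le\lambda-2\rho,\qquad i(\tau_i-1)+\theta\tau_i-1\le\lambda-2\rho,
\end{equation}
and that at least one of these inequalities is an equality.

\section{Proofs for Sections~\ref{sec:customary} and~\ref{sec:known}}

\subsection{Proof of Proposition~\ref{prop:expansion}}\label{app:expansion}

For $l\ge1$, put $t_l=1+(l-1)\gamma$, $\alpha_l=\bar\alpha t_l$ and $\beta_l=\bar\beta t_l$. Put $\alpha_0=0$, and recall $\beta_0$ from the definition of $\mathcal E$. Let $H\ge0$ be the smallest integer with $\alpha_{H+1}\ge\rho$. Define the mutually orthogonal projections
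\[
\Delta_0=P_0,\qquad\Delta_l=P_l-P_{l-1}\quad(1\le l\le H),\qquad\Delta_{H+1}=I-P_H,
\]
and write $u_l=\Delta_lu$. The function $\widetilde p$ is constant on level-$0$ cubes, and cubes of level $l-1$ have diameter at most $CN^{-t_l/d}$. Since $\alpha,\beta\le1$, on $\mathcal E$ we have
\begin{equation}\label{eq:sizes}
\|\Delta_lm\|_\infty\le CN^{-\alpha_l},\qquad\|u_l\|_\infty\le CN^{-\beta_l},\qquad0\le l\le H+1.
\end{equation}

\paragraph{Pieces.}
We maintain an identity
\begin{equation}\label{eq:invariant}
1=(1-u)w+\sum\phi ,
\end{equation}
whose summands $\phi$ are called \emph{pieces}. Each piece has a \emph{level} $l$, with $\Delta_l\phi=\phi$. It is built from factors $u_{l'}$ by multiplications and projections. Its \emph{word} lists the levels of these factors, which we call \emph{letters}. Its weight $\wt(\phi)$ is the sum of $\beta_{l'}$ over its letters. For words of bounded length, \eqref{eq:sizes} gives
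\begin{equation}\label{eq:piece}
|\langle m\phi\rangle|=|\langle(\Delta_lm)\phi\rangle|\le CN^{-\alpha_l-\wt(\phi)}.
\end{equation}
A piece is \emph{active} if $\alpha_l+\wt(\phi)<\rho$. Pieces of level $H+1$ are never active.

Start with $w=0$ and the single piece $1$, which has level $0$ and an empty word. While an active piece remains, replace it by \emph{children} as follows.

\paragraph{The replacement rule.}
If $\phi$ has level $0$, add $\phi$ to $w$. What remains is $\phi u$, and the children are the functions $\phi u_{l'}$, of level $l'$.

Suppose that $\phi$ has level $l\ge1$. Let $l^*$ be the largest element of $\{1,\dots,l-1\}$ with
\begin{equation}\label{eq:cut}
\alpha_{l^*}+\beta_l+\wt(\phi)<\rho,
\end{equation}
and let $l^*=0$ if there is none. Put $v=P_{l^*}u$ and $g=P_{l^*}(\phi u)$. The product $\phi u_{l'}$ has level $l$ if $l'<l$, and level $l'$ if $l'>l$. Hence $g=P_{l^*}(\phi u_l)$. Add
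\begin{equation}\label{eq:correction}
\phi(1-v)+g
\end{equation}
to $w$. Expanding the products shows that what remains of $\phi$ is
\begin{equation}\label{eq:key}
\phi-(1-u)\{\phi(1-v)+g\}=\phi v+(1-v)(\phi u-g)+g(u-v).
\end{equation}
The operator $P_{l^*}$ annihilates the right-hand side. This is the purpose of \eqref{eq:correction}: it leaves no error at the coarse levels, where $m$ may be large.

To obtain the children, substitute in \eqref{eq:key}
\[
v=\sum_{l'\le l^*}u_{l'},\qquad u-v=\sum_{l'>l^*}u_{l'},\qquad
\phi u-g=\sum_{l'\ne l}\phi u_{l'}+\sum_{l^*<l'\le l}\Delta_{l'}(\phi u_l).
\]
Up to sign, each child is one of the following functions, possibly multiplied by one further factor $u_{l''}$ with $l''\le l^*$. Such a factor adds the letter $l''$ and does not change the level.
\begin{center}
\begin{tabular}{llll}
\toprule
Function & Range & Level & New letters\\
\midrule
$\phi u_{l'}$ & $l'\ne l$ & $\max(l,l')$ & $l'$\\
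$\Delta_{l'}(\phi u_l)$ & $l^*<l'\le l$ & $l'$ & $l$\\
$gu_{l'}$ & $l'>l^*$ & $l'$ & $l,\ l'$\\
\bottomrule
\end{tabular}
\end{center}

A child of level $l'<l$ has $l'>l^*$ and the new letter $l$. By the maximality of $l^*$ in \eqref{eq:cut}, it is not active. Active children therefore have level at least $l$. By induction,
\begin{equation}\label{eq:monotone}
\text{every letter of an active piece is at most its level.}
\end{equation}
Also, every piece of positive level has a nonzero letter.

Each child is heavier than its parent by at least $\min(\beta_0,\bar\beta)$. The procedure thus stops after a bounded number of steps, and its course does not depend on $N$ or on the function $u$. Multiply \eqref{eq:invariant} by $m$ and apply \eqref{eq:piece} to the final pieces. This gives $|\langle w(1-u)m\rangle-\langle m\rangle|\le CN^{-\rho}$ on $\mathcal E$.

\paragraph{Representation by patterns.}
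A product of monomials is a monomial, obtained by identifying the roots. Also, $P_l(u_\cT u)$ is a monomial, obtained by joining a new root to the old one by an edge of level $l$. For a piece $\phi$ of level $1\le l\le H$,
\[
\Delta_l(\phi u_l)=\phi\,(P_lu-P_{l-1}u)-P_{l-1}(\phi u).
\]
It follows by induction that each active piece is an integer combination of monomials with one edge per letter, the level of the edge being at most that letter. The monomials in \eqref{eq:correction} have at most one further edge, of level $l^*$. Hence $w=\sum c_\cT u_\cT$.

\paragraph{The cost.}
By \eqref{eq:monotone}, active pieces of level $0$ contribute patterns of cost zero. Consider an active piece of level $l\ge1$ with nonzero letters $l_1,\dots,l_i$. Then $1\le i<\rho/\bar\beta$. Let $\bar t$ be the average of $t_{l_1},\dots,t_{l_i}$. Since $\gamma l'=t_{l'}-1+\gamma$ for $l'\ge1$, its patterns have cost at most $\Lambda+(i+1)\gamma$, where
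\[
\Lambda=i(\bar t-1)+(t_{l^*}-1)\mathbf 1\{l^*\ge1\}.
\]
It remains to prove $\Lambda\le\lambda-2\rho$.

By \eqref{eq:monotone}, $\bar t\le t_l$. The piece is active, so $(\bar\alpha+i\bar\beta)\bar t<\rho$, that is, $\bar t<\tau_i$. If $l^*=0$, the claim follows from \eqref{eq:tau}. Otherwise put $t^*=t_{l^*}\le t_l$. By \eqref{eq:cut},
\begin{equation}\label{eq:cut2}
\bar\alpha t^*+\bar\beta t_l+i\bar\beta\bar t<\rho .
\end{equation}
We bound $i\bar t+t^*=\Lambda+i+1$ in three cases.
\begin{itemize}
\item If $t^*\ge\bar t$, then
\[
\{\bar\alpha+(i+1)\bar\beta\}\frac{i\bar t+t^*}{i+1}\le\bar\alpha t^*+\bar\beta(i\bar t+t^*)<\rho,
\]
so $i\bar t+t^*\le(i+1)\tau_{i+1}$.
\item If $t^*<\bar t\le\tau_{i+1}$, the same bound is immediate.
\item If $\tau_{i+1}<\bar t<\tau_i$, then \eqref{eq:cut2} gives $i\bar t+t^*\le i\bar t+\{\rho-(i+1)\bar\beta\bar t\}/\bar\alpha$. The right side is affine in $\bar t$. It equals $(i+1)\tau_{i+1}$ at $\tau_{i+1}$, and $(i+1-\beta/\alpha)\tau_i\le(i+\theta)\tau_i$ at $\tau_i$.
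\end{itemize}
In every case,
\[
\Lambda\le\max\{(i+1)(\tau_{i+1}-1),\ i(\tau_i-1)+\theta\tau_i-1\}\le\lambda-2\rho
\]
by \eqref{eq:tau}. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}

Condition on the pilot, which is independent of the units of $U'$. Fix a pattern with $j$ edges. Put $T=\sum_\bk w_\bk Z_\bk$ and $T_1=\sum_\bk w_\bk$. By (A2),
\[
\E T=\langle u_\cT(1-u)m\rangle,\qquad \E T_1=1,\qquad |Z_\bk|\le C .
\]
We claim that
\begin{equation}\label{eq:varT}
\V(T)+\V(T_1)\le CN^{-\lambda+\cost(\cT)} .
\end{equation}
Expand either variance as a sum of covariances over pairs of tuples.

\emph{Disjoint tuples.} Their terms are independent given the marks. Apart from the normalizing factor $N'\cdots(N'-j)$, each has conditional mean $\bar\pi^{-1}\sum_Q\mathbf 1\{Q\text{ is marked}\}\psi_Q$. Here $Q$ runs over the level-$0$ cubes and $|\psi_Q|\le C/N_0$. These pairs contribute at most $\bar\pi^{-1}\sum_Q\psi_Q^2\le CN^{-\lambda}$.

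\emph{Tuples sharing $o\ge1$ units.} There are at most $CN^{2j+2-o}$ such pairs. In the tree of the second tuple, delete $o-1$ edges so that each component contains exactly one shared vertex. Bound the kernel of each deleted edge $e$ by $CN_{l(e)}$. Each $K_l$ is a symmetric Markov kernel, so the unshared vertices of that tree can be integrated out, leaves first, giving one. The kernel $W_\cT$ of the first tuple then integrates to one. The marks give a factor of at most $1/\bar\pi$. As $N_l\ge N$, these pairs contribute at most
\[
\frac C{\bar\pi N}\prod_e\frac{N_{l(e)}}N\le CN^{-\lambda+\cost(\cT)} .
\]
This proves \eqref{eq:varT}.

Given the population and the marks, $\widehat T_\cT$ has mean $T$ and variance at most $CT_1^2/n'$. Therefore
\[
\E\{\widehat T_\cT-\langle u_\cT(1-u)m\rangle\}^2\le C\{n^{-1}+N^{-\lambda+\cost(\cT)}\}.
\]
The conditional bias of $\widehat\mu$ for $\langle m\rangle$ is at most $CN^{-\rho}$ on $\mathcal E$ and at most $C$ otherwise. Since $\P(\mathcal E^c)\le C/N$ and $N^{-\lambda}\le1/n$, Proposition~\ref{prop:expansion} gives
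\[
\E(\widehat\mu-\langle m\rangle)^2\le C\{n^{-1}+N^{-2\rho+(1+\rho d/\beta)\gamma}\}.
\]
Take $\gamma$ small and use $\E(\mu-\langle m\rangle)^2\le1/N$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main} and of Proposition~\ref{prop:diffuse}}\label{app:lower}

We prove one bound that covers both results. Suppose that $\rho<\lambda/2$, that $M\le N$ is large, and that
\begin{equation}\label{eq:design}
\P(A\subset S\mid\bX)\le\frac{M^\lambda}N\Big(\frac MN\Big)^{|A|-1}\qquad\text{for all nonempty }A\subset U.
\end{equation}
We show that every estimator has maximal root mean squared error at least $cM^{-\rho}$.

\paragraph{Two scales.}
If the first inequality of \eqref{eq:tau} is an equality for some $i$, take $(q,t,t')=(i,\tau_i,\tau_i)$. Then $t>1$ because $\lambda>2\rho$. Otherwise, for some $i$ the second is an equality and the first is strict. Then $\theta\tau_i>1$ and $\theta=1-\beta/\alpha$, and we take $(q,t,t')=(i+1,\tau_i,\theta\tau_i)$. In both cases $t\ge t'>1$, and
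\begin{equation}\label{eq:scales}
(q-1)(t-1)+t'-1=\lambda-2\rho,\qquad\bar\alpha t'+q\bar\beta t=\rho,\qquad\alpha t'+\beta t\ge\alpha t .
\end{equation}

Take dyadic partitions into \emph{fine} cubes of side $h\asymp M^{-t/d}$ and \emph{coarse} cubes of side $h'\asymp M^{-t'/d}$, with $h\le h'$. Fix a smooth function with values in $[0,1]$ and compact support in $(0,1)^d$ that equals one on a set of volume at least $3/4$. Let $\chi$ and $\chi'$ be the sums of its rescaled copies on the fine and the coarse cubes. Put $\kappa_p=c_1h^\beta$ and $\kappa_m=c_1(h')^\alpha$, where $c_1\le1/4$ is small. By \eqref{eq:scales}, $\kappa_m\kappa_p^q\asymp c_1^{q+1}M^{-\rho}$.

\paragraph{The priors.}
Let $J$ be binomial with parameters $q$ and $1/2$, and put $(\zeta,\xi)=((-1)^J,J/q)$. The formula for a $q$th finite difference gives
\begin{equation}\label{eq:moments}
\E[\zeta\xi^j]=0\quad(0\le j<q),\qquad
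\E\frac{\zeta}{1+z\xi}=\frac{2^{-q}q!\,(z/q)^q}{\prod_{j=1}^q(1+jz/q)}\ge cz^q\quad(0\le z\le1).
\end{equation}
In particular, $\zeta$ is a uniform sign, and the conditional laws of $\xi$ given $\zeta=\pm1$ have the same moments of order less than $q$.

Give each coarse cube an independent uniform sign $\zeta$. Given the signs, give each fine cube an independent value $\xi$, drawn from the conditional law for the sign of its coarse cube. The priors $\Pi_\pm$ take $y_k\in\{-1,1\}$ and
\begin{equation}\label{eq:prior}
p=\tfrac12(1+\kappa_p\xi\chi),\qquad m=\pm\frac{\kappa_m\zeta\chi'}{1+\kappa_p\xi\chi}.
\end{equation}
Over a distance $\varrho$, $p$ changes by at most $C\kappa_p\min(1,\varrho/h)\le Cc_1\varrho^\beta$. The function $m$ changes by at most
\[
C\kappa_m\min(1,\varrho/h')+C\kappa_m\kappa_p\min(1,\varrho/h)\le Cc_1\varrho^\alpha,
\]
because $\kappa_m\kappa_p\le Cc_1h^\alpha$ by \eqref{eq:scales}. So (A2) and (A3) hold for small $c_1$.

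Both $\chi$ and $\chi'$ equal one on a set of volume at least $1/2$. By \eqref{eq:moments}, $\mu$ has mean $\pm\mu_*$ under $\Pi_\pm$, with $\mu_*\ge c\kappa_m\kappa_p^q$. By independence across coarse cubes, its variance is at most $1/N+C(h')^d\le C/M$. This is $o(\mu_*^2)$, because $\rho<1/2$.

\paragraph{The likelihoods.}
Condition on $\bX$ and the auxiliary random numbers, whose law is the same under both priors. Relative to the law with $p=1/2$ and $m=0$, the likelihood of a sampled unit is
\[
1+(2r_k-1)\kappa_p\xi\chi(\bx_k)\pm r_ky_k\kappa_m\zeta\chi'(\bx_k)\ \ge\ \tfrac12 .
\]
Let a coarse cube $Q$ contain $n_Q$ sampled units. Expand the product of their likelihoods into $3^{n_Q}$ terms and average over the prior.

A term can differ between the two priors only if it has an odd number of factors $\zeta$. By \eqref{eq:moments}, such a term has mean zero unless it also has at least $q$ factors $\xi$ from one fine cube. Each unit supplies at most one factor. Call a tuple of $q+1$ distinct units \emph{informative} if the last $q$ share a fine cube and the first lies in the same coarse cube. The averaged likelihoods agree unless $Q$ contains a sampled informative tuple. In that case they differ by at most $2\cdot3^{n_Q}\kappa_m\kappa_p^q$. They are at least $2^{-n_Q}$, so their squared Hellinger distance is at most
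\[
4\cdot18^{n_Q}(\kappa_m\kappa_p^q)^2\,I_Q,
\]
where $I_Q$ is the number of sampled informative tuples in $Q$.

For a given such tuple, write $18^{n_Q}=18^{q+1}\sum_A17^{|A|}$, where $A$ runs over the sets of other sampled units in $Q$. Applying \eqref{eq:design} and then averaging over $\bX$ gives
\begin{align*}
\sum_Q\E[18^{n_Q}I_Q]
&\le C\,\frac{M^\lambda}N\Big(\frac MN\Big)^qN^{q+1}h^{d(q-1)}(h')^d\Big\{1+C\frac MN(h')^d\Big\}^N\\
&\le CM^{\lambda-(q-1)(t-1)-(t'-1)}=CM^{2\rho}.
\end{align*}
Here we used $M(h')^d\le C$ and \eqref{eq:scales}. The data in different coarse cubes are conditionally independent, and squared Hellinger distance is subadditive over products. The squared distance between the two laws of the data is thus at most $Cc_1^{2q+2}$. For small $c_1$, Lemma~\ref{lem:two} gives the bound $cM^{-\rho}$.

\paragraph{Theorem~\ref{thm:main}.}
Lemma~\ref{lem:rootn} gives the term $n^{-1/2}$, which dominates $N^{-\rho}$ if $\rho\ge\lambda/2$. Otherwise, every design in $\cD_{n,\lambda}$ satisfies \eqref{eq:design} with $M=N$.

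\paragraph{Proposition~\ref{prop:diffuse}.}
A diffuse design satisfies \eqref{eq:design} with $\lambda=1$ and $M=\min(N,C_0n)$. With Lemma~\ref{lem:rootn}, this gives the lower bound. A simple random sample consists of $n$ i.i.d.\ units. Treat it as a frame of size $n$ and estimate $\langle m\rangle$ as in Appendix~\ref{app:upper}, with $\nu=\lambda=1$. This gives the upper bound. \qed

\subsection{Proof of Corollary~\ref{cor:census}}\label{app:cor}

For (i), apply Theorem~\ref{thm:main} with $\lambda=1$ to the sample sizes $n$ and $N$.

For (ii), let $\rho^\circ=(1+\lambda)s/(2s+d)$, which is the first term of \eqref{eq:rho} at $i=1$. Put $\tau_i^\circ=\rho^\circ d/s_i$. Then $\tau_1^\circ-1=\lambda-2\rho^\circ$ and $\tau_1^\circ\le2$. As $\alpha\le2\beta$, we have $\theta\tau_i^\circ\le1$ and $\tau_i^\circ\le3\tau_1^\circ/(i+2)$. For $i\ge2$,
\[
i(\tau_i^\circ-1)-(\tau_1^\circ-1)\le(i-1)\Big(\frac{2\tau_1^\circ}{i+2}-1\Big)\le0 .
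\]
So \eqref{eq:tau} holds with $\rho^\circ$ and $\tau_i^\circ$, and no term of \eqref{eq:rho} is smaller than $\rho^\circ$. \qed

\section{Proofs for Section~\ref{sec:unknown}}

\subsection{Proof of Theorem~\ref{thm:frame}}\label{app:frame}

\paragraph{Few units have short lists.}
For a block $B$ of height $\ell\in[\ell_0,\bar\ell]$ and $i\ge1$,
\begin{equation}\label{eq:count}
\#\{k\in B:i_\ell(k)<i\}\le8D^2i^3 .
\end{equation}
Indeed, suppose that $i_\ell(k)<i$, and let $t\ge t_k$ be the length of the list after height $\ell$. Then $t<2i\max(1,t^{2/3})$, so $t<8i^3$, and the list covers fewer than $8Di^3$ units. If $8Di^3$ sets preceded $k$ in $B$, one of them would be disjoint from the list and would have been appended. So $k$ lies in the first $8Di^3$ sets of $B$, which proves \eqref{eq:count}.

Put $\vartheta=(1-\delta^D)^{1/2}$. It follows from \eqref{eq:count} that
\begin{equation}\label{eq:geom}
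\sum_{k\in B}\vartheta^{i_\ell(k)}\le C .
\end{equation}

\paragraph{The nuisance estimates.}
For a fixed unit $k$, the half-batches are independent of each other and of $(y_k,r_k)$. Since $0\le\bar R_i\le1$ and $\E\bar R_i\ge\delta^D$, we have $\|1-\bar R_i\|_2\le\vartheta$, and likewise for $\bar R_i'$. Also $|\bar Y_i|\le D\bar R_i$ and $|\bar A_i|\le D$. Consequently,
\begin{equation}\label{eq:incr}
|\widehat m_{k,\ell}|\le D,\qquad\|\widehat a_{k,\ell}\|_2\le C,\qquad
\|\widehat\eta_{k,\ell}-\widehat\eta_{k,\ell-1}\|_2\le C\vartheta^{i_{\ell-1}(k)} .
\end{equation}
Telescoping the products gives
\begin{equation}\label{eq:tele}
\widehat m_{k,\ell}-m_k=\sum_{i\le i_\ell(k)}(\bar Y_i-m_k\bar R_i)\prod_{i'<i}(1-\bar R_{i'})-m_k\prod_{i\le i_\ell(k)}(1-\bar R_i).
\end{equation}
The same identity holds for $\widehat a_{k,\ell}-a_k$, with $\bar A_i$, $\bar R_i'$ and $a_k$. For a donor set $F$,
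\[
\E(Y_F-m_kR_F)=\E R_F\Big(\sum_jc_jm_j-m_k\Big),\qquad
\E(A_F-a_kR_F)=\E R_F\Big(\sum_jc_ja_j-a_k\Big).
\]
If $F\cup\{k\}\subset B$, these are at most $(D+1)\omega_B(m)$ and $(D+1)\omega_B(a)$ in absolute value.

\paragraph{Bias.}
Averaging \eqref{eq:ml} over the design gives $N^{-1}\sum_U\widehat\eta_{k,\bar\ell}$. By independence,
\[
\E\widehat\eta_{k,\bar\ell}-m_k=-p_k(\E\widehat m_{k,\bar\ell}-m_k)(\E\widehat a_{k,\bar\ell}-a_k).
\]
Let $B(k,i)$ be the block in which batch $i$ of unit $k$ is completed. By \eqref{eq:tele},
\[
|\E\widehat m_{k,\bar\ell}-m_k|\le C\sum_{i\le i_{\bar\ell}(k)}\vartheta^i\omega_{B(k,i)}(m)+C\vartheta^{i_{\bar\ell}(k)},
\]
and similarly for $a$. The quantities $\omega_{B(k,i)}$ are bounded and nondecreasing in $i$. Multiplying the two bounds and keeping the larger index in each product gives
\[
|\E\widehat\eta_{k,\bar\ell}-m_k|\le C\sum_{i\le i_{\bar\ell}(k)}\vartheta^i\omega_{B(k,i)}(m)\,\omega_{B(k,i)}(a)+C\vartheta^{i_{\bar\ell}(k)} .
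\]
The number of units with $B(k,i)=B$ is at most $b$ if $B$ has height $\ell_0$. Otherwise it is at most $Ci^3$, by \eqref{eq:count} applied to the two halves of $B$. There are at most $2N2^{-\ell}$ blocks of height $\ell$. Summing over $k$ and using \eqref{eq:geom},
\begin{equation}\label{eq:bias}
|\E(\widehat\mu_b-\mu)|\le C(b\,\Gamma+n_0^{-3/4}).
\end{equation}

\paragraph{Variance.}
Let $T_B$ be any statistics that depend only on the data in the respective blocks $B$ of height $\ell$. The strata are independent, so
\begin{equation}\label{eq:strata}
\V\Big(\frac{G_\ell}N\sum_{B\text{ selected}}T_B\Big)\le\frac{G_\ell}{N^2}\sum_B\E T_B^2 .
\end{equation}
For the first term of \eqref{eq:ml}, $\|T_B\|_2\le Cb$, which gives variance at most $Cb/n_0$. For $\ell>\ell_0$, \eqref{eq:incr} and \eqref{eq:geom} give $\|T_B\|_2\le C$, and hence variance at most $C2^{-\ell/2}/n_0$. By Minkowski's inequality,
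\begin{equation}\label{eq:high}
\text{the sum over $\ell>\ell_0$ in \eqref{eq:ml} has variance at most }Cb^{-1/2}/n_0 .
\end{equation}
Since $\V(\mu)\le1/N$, the first bound in (i) follows.

The function $a$ is $\beta$-smooth because $p\ge\delta$. Taylor's theorem gives $\omega_B(m)\le C\operatorname{diam}(B)^\alpha$ and $\omega_B(a)\le C\operatorname{diam}(B)^\beta$. Put $s'=\min(s,3d/4)$. By Lemma~\ref{lem:hilbert},
\begin{equation}\label{eq:gamma}
\Gamma\le\frac CN\sum_{\ell\ge0}(N2^{-\ell})^{1-s'/d}\le CN^{-s'/d}.
\end{equation}
This proves (i).

For the upper bounds in (ii) and (iii), take $b=1$ and $G=\lceil6N/n\rceil$. Then $n_0\ge n/7$, and $|S|\le n$ by \eqref{eq:size}. The cases $n<7$ are trivial.

\paragraph{Lower bound in (ii).}
By Lemma~\ref{lem:rootn}, we may assume that $s<d/2$ and that $N$ is large. Use the priors \eqref{eq:prior} with $q=1$ and $h=h'\asymp N^{-1/d}$, with at least $N$ cubes. In each cube, $m/\kappa_m$ and $(p-1/2)/\kappa_p$ are rescaled smooth functions of compact support, whose derivatives before rescaling are uniformly bounded. So (A3) holds for all $\alpha,\beta>0$ if $c_1$ is small.

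Put each unit in its own cube, at a point where $\chi=1$. There is no informative tuple, so the two laws of the census data coincide. The target has means $\pm\mu_*$ with $\mu_*\asymp N^{-s/d}$, and variance at most $1/N$. Apply Lemma~\ref{lem:two}.

\paragraph{Lower bound in (iii).}
We may assume that $s<d/2$, that $(1+\varepsilon)s/d<1/2$ and that $N$ is large. Take $q=1$ and $h=h'\asymp N^{-(1+\varepsilon)/d}$, and group the cubes into pairs. Fix an integer $q'>1/\varepsilon$. Independently for each pair, draw $J'\in\{0,\dots,q'\}$ with
\[
\P(J'=j)\propto\binom{q'}j\Big(1+\frac j{2q'}\Big)^{-2},
\]
and put $z=J'/(2q')$ and $\zeta'=(-1)^{J'}$. On the first cube of the pair, take $f=1+z$ and use \eqref{eq:prior} with $m$ multiplied by $\zeta'$. On the second, take $f=1-z$, $p=1/2$ and $m=0$.

By \eqref{eq:moments} with $q'$ in place of $q$, we have $\E[\zeta'(1+z)]>0$. Thus $\mu$ has means $\pm\mu_*$ with $\mu_*\asymp h^s\ge cN^{-s/d-\varepsilon}$, and variance at most $C/N=o(\mu_*^2)$.

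Each pair has a fixed total mass. Suppose that its cubes contain $j_1$ and $j_2$ units. The difference between its two averaged likelihoods is $\E[\zeta'(1+z)^{j_1}(1-z)^{j_2}]$ times the difference computed in Appendix~\ref{app:lower}. The second factor vanishes if $j_1\le1$. By \eqref{eq:moments}, the first vanishes if $j_1\ge2$ and $j_1+j_2\le q'+1$. So the two laws of the census data agree unless some pair contains at least $q'+2$ units. This event has probability at most $CN^{1-\varepsilon(q'+1)}\to0$. Apply Lemma~\ref{lem:two}. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

The bound on $|S|$ follows from \eqref{eq:size}. Let $I_k=\mathbf 1\{k\in S_{\ell_0}\}$ and $\eta_k=m_k+r_ka_k\epsilon_k$. Write $\widehat\mu_b-\mu=T_0+T_1+T_2+T_3$, where
\[
T_0=\frac1N\sum_U(GI_kr_ka_k-1)\epsilon_k,\quad
T_1=\frac1N\sum_U(GI_k-1)m_k,\quad
T_2=\frac GN\sum_UI_k(\widehat\eta_{k,\ell_0}-\eta_k),
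\]
and $T_3$ is the sum over $\ell>\ell_0$ in \eqref{eq:ml}.

\paragraph{The leading term.}
The term $T_0$ has mean zero and variance $V^*\asymp1/n_0$. It is a sum of independent centered contributions from the strata, each at most $Cb/n_0=o(n_0^{-1/2})$ in absolute value. By Lindeberg's theorem, $T_0/\sqrt{V^*}$ is asymptotically standard normal.

\paragraph{The remainder.}
By \eqref{eq:bias}, $T_1+T_2+T_3$ has mean $o(n_0^{-1/2})$. We show that each of the three terms has variance $o(1/n_0)$. For $T_3$ this is \eqref{eq:high}.

Put $\alpha'=\min(\alpha,\beta,1/2)$. In a complete stratum of diameter $\varrho$, the block totals of $m$ differ by at most $Cb\varrho^{\alpha'}$. There are at most $n_0$ complete strata and at most one other. By Lemma~\ref{lem:hilbert},
\[
\V(T_1)\le Cb^2n_0^{-2}\big(1+n_0^{1-2\alpha'/d}\big)=o(1/n_0).
\]

For $T_2$, fix a block $B$ of height $\ell_0$. Put $\dot m_k=\widehat m_{k,\ell_0}-m_k$, $\dot a_k=\widehat a_{k,\ell_0}-a_k$ and $\omega_B=\omega_B(m)+\omega_B(a)$. In \eqref{eq:tele}, each $\bar Y_i-m_k\bar R_i$ is an average of $J_k$ bounded independent variables with means at most $C\omega_B$ in absolute value. The same holds for $a$. Moreover, $i_{\ell_0}(k)\ge t_k^{1/3}/2-1$, so $\vartheta^{i_{\ell_0}(k)}\le CJ_k^{-1/2}$. Hence $\|\dot m_k\|_2+\|\dot a_k\|_2\le C(J_k^{-1/2}+\omega_B)$. At most $D$ units of $B$ share a value of $t_k$, so
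\begin{equation}\label{eq:vB}
v_B:=\sum_{k\in B}\big(\|\dot m_k\|_2^2+\|\dot a_k\|_2^2\big)\le C(b^{1/3}+b\,\omega_B^2).
\end{equation}
Now
\[
\widehat\eta_{k,\ell_0}-\eta_k=\{(1-r_ka_k)\dot m_k+r_k\epsilon_k\dot a_k\}-r_k\dot m_k\dot a_k .
\]
The donors of $k$ at this height precede it in $B$, so the terms in braces are martingale differences. Their sum over $B$ has second moment at most $Cv_B$. By independence, $\|\dot m_k\dot a_k\|_2=\|\dot m_k\|_2\|\dot a_k\|_2$, so the sum of the last terms has norm at most $v_B$. As $\omega_B\le C$,
\[
\E\Big\{\sum_{k\in B}(\widehat\eta_{k,\ell_0}-\eta_k)\Big\}^2\le C(b^{2/3}+b^2\omega_B^2).
\]
Lemma~\ref{lem:hilbert} gives $N^{-1}\sum_B\omega_B^2\le CN^{-2\alpha'/d}$ for the blocks of height $\ell_0$. By \eqref{eq:strata},
\[
n_0\V(T_2)\le C(b^{-1/3}+b^2N^{-2\alpha'/d})\to0 .
\]
Thus $\|\widehat\mu_b-\mu-T_0\|_2=o(n_0^{-1/2})$, which gives the limit of the mean squared error.

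\paragraph{Studentization.}
Let $\widetilde V$ be $\widehat V$ with $m_k$ and $a_k$ in place of their estimates. Then $\E\widetilde V=V^*$. Also, $n_0\widetilde V$ is a sum of at most $n_0/b+1$ independent terms bounded by $Cb/n_0$, so its variance tends to zero. By \eqref{eq:incr}, \eqref{eq:vB} and the Cauchy--Schwarz inequality,
\[
n_0\E|\widehat V-\widetilde V|\le\frac CN\sum_U\big(\|\dot m_k\|_2+\|\dot a_k\|_2\big)\le C\Big(\frac1N\sum_Bv_B\Big)^{1/2}\to0 .
\]
Hence $\widehat V/V^*\to1$ in probability. In particular, $\widehat V>0$ with probability tending to one. Slutsky's theorem completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:learners}}\label{app:learners}

Put $\Omega(g)^2=N^{-1}\sum_B\omega_B(g)^2$, with the same blocks as in $\Gamma$. Then $\Gamma\le\Omega(m)\Omega(a)$. As in \eqref{eq:gamma}, $\Omega(m)\le CN^{-\alpha/d}$ and $\Omega(a)\le CN^{-\beta/d}$. At each height $\ell$ we have $\sum_B\omega_B(g)^\kappa\le Ne_\kappa(g)^\kappa$. H\"older's inequality then gives
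\[
\sum_{B\text{ of height }\ell}\omega_B(g)^2\le CN2^{-\ell(1-2/\kappa)}e_\kappa(g)^2 .
\]
Summing over $\ell$ gives $\Omega(g)\le Ce_\kappa(g)$. \qed

\section{Auxiliary lemmas}

\begin{lemma}[Two priors]\label{lem:two}
Suppose that, under two priors, the laws of the data are within total variation distance $1/2$, and that $\mu$ has means $\pm\mu_*$ and variance at most $\mu_*^2/32$, where $\mu_*>0$. Then every estimator has maximal mean squared error at least $\mu_*^2/32$.
\end{lemma}
\begin{proof}
We have $\P_+(\widehat\mu\le0)+\P_-(\widehat\mu>0)\ge1/2$, so one of these probabilities is at least $1/4$. By Chebyshev's inequality, $\mu$ is within $\mu_*/2$ of its mean with probability at least $7/8$. Under one of the priors, $|\widehat\mu-\mu|\ge\mu_*/2$ therefore has probability at least $1/8$.
\end{proof}

\begin{lemma}[The parametric term]\label{lem:rootn}
Under each of (F1)--(F3), $\R(\cD_n)^2\ge1/\{6(n+2)\}$.
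\end{lemma}
\begin{proof}
Take $p=1/2$ and $y_k\in\{-1,1\}$, with a constant $m$ that is uniform on $[-1,1]$. Condition on the sample and on all response indicators. With at most $n$ observed outcomes, the expected posterior variance of $m$ is at least $2/\{3(n+2)\}$, by the beta--binomial formula. If $N_u$ outcomes are unobserved, the posterior variance of $\mu$ is at least $(N_u/N)^2$ times that of $m$. Finally, $\E N_u\ge N/2$, so $\E N_u^2\ge N^2/4$.
\end{proof}

\begin{lemma}[Donor sets]\label{lem:peel}
Every finite set of units can be partitioned into a sequence of sets of at most $D$ units, each of which is a donor set for all units in later sets.
\end{lemma}
\begin{proof}
We use the classical maximal-volume argument. Suppose that more than $D$ units remain and that their features span a space of dimension $D'$. Choose $D'$ of them that span a parallelepiped of the largest volume. By Cramer's rule, every remaining feature vector is a combination of these with coefficients in $[-1,1]$. Add $D-D'$ units with coefficient zero, remove the resulting set, and repeat.
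\end{proof}

\begin{lemma}[Hilbert ordering]\label{lem:hilbert}
For any frame, any $K$ disjoint runs $B$ of consecutive units in Hilbert order, and $0<s'\le d$, the diameters of their covariate sets satisfy $\sum_B\operatorname{diam}(B)^{s'}\le CK^{1-s'/d}$.
\end{lemma}
\begin{proof}
The Hilbert curve maps $[0,1]$ onto $[0,1]^d$ and is H\"older with exponent $1/d$. The units are ordered by chosen preimages. The preimages of disjoint runs span intervals with disjoint interiors, so $\sum_B\operatorname{diam}(B)^d\le C$. Apply H\"older's inequality.
\end{proof}

\end{document}
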